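# On the mixing closure: small multipliers, exponentially long facets and exact separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük proved that the elementary mixing closure of a rational polyhedron is a polyhedron. We show that, unlike the Chvátal and MIR closures, it cannot always be described by inequalities of polynomial encoding size.

For every $k$ there are a polytope and a point, both of size polynomial in $k$, such that the point lies outside the mixing closure but within distance $2^{-2^k}$ of it. Any inequality separating the two has $\Omega(2^k)$ bits. Exact separation over the mixing closure is therefore impossible in polynomial time, with no complexity assumption. The polytope can be chosen to have two integer variables and polynomially many continuous ones, or to have only 0-1 variables.

We also give upper bounds. For a system with $m$ constraints and size $L$, multipliers of polynomial size suffice even in the presence of continuous variables, and the closure is described by inequalities of size $2^m\,\mathrm{poly}(L)$. An explicit family with $L=\mathrm{poly}(m)$ has facets of size $2^{\Omega(m)}$.

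## 1 Introduction

Let $0=\beta_0<\beta_1<\dots<\beta_t\le 1$. The mixing inequalities of Günlük and Pochet [12],

$$s+\sum_{k=1}^t(\beta_k-\beta_{k-1})z_k\ \ge\ \beta_t, \tag{1}$$

$$s+(1-\beta_t)z_1+\sum_{k=1}^t(\beta_k-\beta_{k-1})z_k\ \ge\ \beta_t, \tag{2}$$

hold whenever $s\ge0$, $z\in\mathbb Z^t$ and $s+z_k\ge\beta_k$ for all $k$. They are said to have $t$ terms, and to be of type I and type II, respectively.

Dash and Günlük [4] apply these inequalities to an arbitrary rational polyhedron by substituting affine functions for $s$ and the $z_k$. They prove that the resulting *mixing closure* is a polyhedron. The main step [4, Theorem 4.4] is that all $\beta_k$ can be taken to be multiples of $1/q$, for a number $q$ defined by two nested factorials of a subdeterminant. This also bounds the number of terms. For pure integer sets they obtain a singly exponential bound on the number of terms, and multipliers between $-1$ and $1$. They leave the size of the multipliers open in the mixed-integer case.

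It is natural to expect that a sharper analysis would give facets of polynomial size. The integer hull and the Chvátal closure have such facets [16], and so does the MIR closure (see [6], or Theorem 2.2 below with $t=1$). Separation over these two closures is NP-hard [3, 11], and the MIR closure can have exponentially many facets in dimension three [2], but a violated facet can always be written down in polynomial space. Polyhedrality is also known for stronger closures [7, 8], and Dey [9] gave a lower bound on the split rank of (1). We know of no earlier superpolynomial lower bound on the size of a facet of any of these elementary closures. Exponential bit sizes do occur in semidefinite relaxations [15], through repeated squaring.

We show that the expectation is false for the mixing closure. Our main result is Theorem 4.3: a point of size $\mathrm{poly}(k)$ can lie outside the mixing closure of a polytope of size $\mathrm{poly}(k)$, at distance at most $2^{-2^k}$. Then no valid inequality of size $o(2^k)$ cuts off the point, whether or not it is a facet or a mixing inequality. This happens with two integer variables and $\mathrm{poly}(k)$ continuous ones, and also for pure 0-1 programs.

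We also determine how far the bounds in [4] can be improved. Each multiplier and each $\beta_k$ can be taken to have polynomial size, and the numbers of terms and of facets are at most singly exponential. However, the *common* denominator $q$ must be doubly exponential in the number of constraints in the worst case, even when the input size is polynomial in that number.

Section 2 contains the upper bounds, which are also needed for the examples. In Section 3 we construct a facet of the mixing closure whose coefficient encodes a sum of exponentially many rational numbers. In Section 4 we find such a sum that is extremely close to an integer, and prove the main result.

### 1.1 Preliminaries

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$, where $A$ and $b$ are integral, $A$ has $m$ rows, and the system has encoding size $L$. Let $I$ index the integer variables, and let $P_I$ be the set of $x\in P$ with $x_i\in\mathbb Z$ for all $i\in I$. An affine function is *integral* if its coefficients and constant term are integers and it involves only the variables in $I$.

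As in [4], a matrix with rows $\lambda^1,\dots,\lambda^t\in\mathbb R^m$ is a *good mixing matrix* if each function $\lambda^kAx$ is integral and the numbers $\beta_k=\lambda^kb-\lceil\lambda^kb\rceil+1$ are strictly increasing. It generates the inequalities (1) and (2) with

$$s=\sum_{j=1}^m\big(\max_k\{-\lambda^k_j\}\big)^+(Ax-b)_j,\qquad z_k=\lambda^kAx-\lceil\lambda^kb\rceil+1 .$$

These functions satisfy $s\ge0$ and $s+z_k\ge\beta_k$ on $P$. The mixing closure $clo(P_I)$ consists of the points of $P$ that satisfy all inequalities generated in this way.

We call a rational number, vector or affine function *small* if its encoding size is bounded by a polynomial in the size of the input. The polynomial never depends on the instance. We use the standard size estimates for linear systems [16, Chapters 3 and 10]. In particular, $P=\mathrm{conv}(V)+\mathrm{cone}(V')$, where all vectors in $V$ and $V'$ are small and $V$ contains one point from each minimal face, so that $|V|\le 2^m$. All norms are maximum norms.

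## 2 Upper bounds for the mixing closure

### 2.1 Mixing inequalities as averages

We first describe the closure without reference to the system $Ax\ge b$. The description tracks the fractional part of one function, as do the extended formulations of Miller and Wolsey [14].

Let $\sigma$ be an affine function, let $0=\theta_0<\theta_1<\dots<\theta_t<\theta_{t+1}=1$, and let $g_0,\dots,g_t$ be integral functions with

$$g_k\le\sigma+\theta_k\quad\text{on }P .$$

Put $\epsilon_k=\theta_{k+1}-\theta_k$, and write $g^\theta=g_k$ for $\theta\in[\theta_k,\theta_{k+1})$. We call

$$\sigma\ \ge\ \sum_{k=0}^t\epsilon_kg_k=\int_0^1g^\theta\,d\theta \tag{3}$$

an *averaged inequality* with $t$ breakpoints. Its slack at a point $x$ equals

$$\int_0^1\big(\lfloor\sigma(x)+\theta\rfloor-g^\theta(x)\big)\,d\theta . \tag{4}$$

For $x\in P_I$ the integrand is a nonnegative integer and is right-continuous in $\theta$. So (3) is valid for $P_I$, and it is tight at $x\in P_I$ exactly when $g^\theta(x)=\lfloor\sigma(x)+\theta\rfloor$ for all $\theta$.

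Two operations leave (3) unchanged. We may subtract one integral function from $\sigma$ and from every $g^\theta$. After extending $g^\theta$ to all real $\theta$ by $g^{\theta+1}=g^\theta+1$, we may also replace $(\sigma,g^\theta)$ by $(\sigma-\eta,g^{\theta-\eta})$ for any real $\eta$.

**Lemma 2.1** *(a) A $t$-term mixing inequality is an averaged inequality with at most $t$ breakpoints.*

*(b) If $\bar x\in P$ violates an averaged inequality with $t$ breakpoints, then it violates one with at most $t$ breakpoints in which $g_0=0$ and $\theta_k=\max_P(g_k-\sigma)$ for all $k$.*

*(c) Suppose that $t\ge1$ and that vectors $\mu^0,\dots,\mu^t\ge0$ satisfy the identities*

$$\mu^k(Ax-b)=\sigma(x)+\theta_k-g_k(x). \tag{5}$$

*Then $\mu^t-\mu^0,\dots,\mu^1-\mu^0$ are the rows of a good mixing matrix, and its type I inequality implies (3) on $P$.*

*Consequently, $clo(P_I)$ is the set of points of $P$ that satisfy all averaged inequalities.*

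**Proof.** (a) Take $\sigma=s$ and $g^\theta=1-z_k$ on $[1-\beta_k,1-\beta_{k-1})$. On $[0,1-\beta_t)$ take $g^\theta=0$ for type I and $g^\theta=-z_1$ for type II.

(b) Let $\tau_k=\max_P(g_k-\sigma)\le\theta_k$, and put

$$\zeta(\theta)=\max_k\big(g_k(\bar x)+\lfloor\theta-\tau_k\rfloor\big).$$

Then $\int_0^1\zeta\,d\theta-\sigma(\bar x)>0$. Pass to a minimal nonempty subfamily of the $g_k$ for which this difference is positive.

As $\zeta(\theta+1)=\zeta(\theta)+1$, the difference does not change if we add a constant to $\sigma$, add an integer to one $g_k$, or subtract an integral function from $\sigma$ and all $g_k$, recomputing the $\tau_k$ each time. We may therefore assume that $g_0=0$, $\tau_0=0$ and all $\tau_k\in[0,1)$.

If $k\ne l$, $\tau_k\le\tau_l$ and $g_k(\bar x)\ge g_l(\bar x)$, then $g_l$ can be deleted without changing $\zeta$. If some $g_k(\bar x)\ge1$, then $g_0$ can be deleted. By minimality, after renumbering,

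$$0=\tau_0<\tau_1<\dots<1,\qquad 0=g_0(\bar x)<g_1(\bar x)<\dots<1.$$

The averaged inequality with breakpoints $\tau_k$ thus has $g^\theta(\bar x)=\zeta(\theta)$ on $[0,1)$, and $\bar x$ violates it.

(c) We have $(\mu^k-\mu^0)(Ax-b)=\theta_k-(g_k-g_0)(x)$. Hence the row $\mu^k-\mu^0$ gives $\beta=1-\theta_k$ and $z=1-(g_k-g_0)$. The matrix is good, and (1) reads $s\ge\sum_k\epsilon_k(g_k-g_0)$. Since all $\mu^k\ge0$, we have $s\le\mu^0(Ax-b)=\sigma-g_0$ on $P$, and (3) follows.

Finally, a violated inequality as in (b) has at least one breakpoint, and it satisfies (5) by LP duality. This proves the last statement. ∎

### 2.2 Bounding the multipliers

We call an averaged inequality *basic* if $\sigma$, every $g_k$ and every $\theta_k$ are small, with the polynomial bound supplied by the next proof. The sum in (3) need not be small, since it may have exponentially many terms.

**Theorem 2.2** *If $\bar x\in P$ violates a $t$-term mixing inequality, then it violates a basic averaged inequality with at most $t$ breakpoints that satisfies (5) with small vectors $\mu^k$. As a linear inequality in $x$, it has size at most $\min\{t,2^m\}\cdot\mathrm{poly}(L)$.*

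**Proof.** *Step 1: denominators.* As in [4], we fix the integral functions and pass to a vertex of a linear program, but our program has only $n$ variables.

Take a violated inequality as in Lemma 2.1(b), and let $v_k\in V$ maximize $g_k-\sigma$ over $P$. Then $\sigma(x)=c^0(x-v_0)$ for some $c^0\in\mathbb R^n$. For $c\in\mathbb R^n$ put

$$\sigma_c(x)=c(x-v_0),\qquad\theta_k(c)=g_k(v_k)-\sigma_c(v_k).$$

Consider the polytope of all $c$ such that

- $v_k$ maximizes $g_k-\sigma_c$ over $P$ for each $k$;
- $0\le\theta_1(c)\le\theta_2(c)\le\dots\le1$;
- $\lfloor c^0_i\rfloor\le c_i\le\lfloor c^0_i\rfloor+1$ for each $i$.

Each such $c$ gives an averaged inequality once empty intervals are discarded. Its violation at $\bar x$ is affine in $c$ and positive at $c^0$, so it is positive at some vertex $c$.

Write the first condition using $V$ and $V'$. Every constraint can then be scaled to have small integer coefficients on $c$ and an integer right-hand side, which may be large. By Cramer's rule, the vertex $c$ has a small common denominator $q$. If $d(v)$ denotes the common denominator of $v$, then

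$$q\,d(v_0)\,d(v_k)\,\theta_k\in\mathbb Z . \tag{6}$$

Discard the empty intervals and renumber. Now all $\epsilon_k\ge1/\Gamma$ for a small integer $\Gamma$.

The function $\sigma_c+\theta_k-g_k$ has minimum zero on $P$. A basic optimal dual solution gives a vector $\mu^k\ge0$ with small denominators that satisfies (5). With $\bar\mu=\sum_k\epsilon_k\mu^k$, the inequality reads

$$\bar\mu(Ax-b)\ \ge\ \sum_k\epsilon_k\theta_k . \tag{7}$$

Conversely, let $\mu^k\ge0$ be any vectors for which the functions $(\mu^0-\mu^k)(Ax-b)+\theta_k$ are integral. Taking these functions as the $g_k$, and $\sigma=\mu^0(Ax-b)$, makes (7) an averaged inequality satisfying (5). We use this representation from now on.

*Step 2: magnitudes.* Let $C$ index the continuous variables. There is a small integer $D$ with the following property: for every set $J$ of rows and every $\lambda\in\mathbb R^J$, some $h\in\mathbb Z^J$ satisfies

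$$hA_{J,C}=0,\qquad\|\lambda-h\|\le D\,(1+\|\lambda A_{J,C}\|). \tag{8}$$

To see this, take a basic solution $\xi$ of $\xi A_{J,C}=\lambda A_{J,C}$. Express $\lambda-\xi$ in a basis of the left kernel that consists of small integer vectors, and round the coordinates.

Let $\Delta=\max_{i,j}|A_{ij}|$, $B=D(1+m\Delta\Gamma)$ and $R=2B+1$. One of the intervals $(R^i,R^{i+1}]$, $i=0,\dots,m$, contains no entry of $\bar\mu$. For this $i$ put $H=R^i$ and $J=\{j:\bar\mu_j>RH\}$.

Suppose that $J\ne\emptyset$. For $j\notin J$ we have $\bar\mu_j\le H$, and therefore $0\le\mu^k_j\le\Gamma H$. The vectors $\lambda^k=\mu^k-\mu^0$ annihilate the continuous columns of $A$, so $\|\lambda^k_JA_{J,C}\|\le m\Delta\Gamma H$. By (8) there are integer vectors $h^k$, with $h^0=0$, such that $h^kA_{J,C}=0$ and $\|\lambda^k_J-h^k\|\le BH$. For $j\in J$, replace $\mu^k_j$ by

$$\mu^0_j-\lfloor\mu^0_j\rfloor+BH+\lambda^k_j-h^k_j\ \in\ [0,RH].$$

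Each entry changes by an integer, and each $g_k$ changes by an integral function. The entries of $\bar\mu$ in $J$ decrease strictly and the others do not change. Thus $\bar x$ still violates (7).

The vector $\bar\mu\ge0$ stays in a fixed discrete set, so after finitely many repetitions $J=\emptyset$. Then $\|\mu^k\|\le\Gamma R^m$ for all $k$. The denominators have not changed, so all $\mu^k$ are small, and hence so are $\sigma$ and the $g_k$.

*Step 3: size.* The coefficients of $\sigma-\sum_k\epsilon_kg_k$ have absolute value at most $2^{\mathrm{poly}(L)}$. By (6), they have a common denominator that is a product of small numbers: a bounded number of fixed factors, and one factor for each distinct $v_k$. There are at most $\min\{t+1,2^m\}$ distinct $v_k$. ∎

**Corollary 2.3** *The mixing closure is generated by good mixing matrices with small entries and at most $2^{\mathrm{poly}(L)}$ rows. It has at most $2^{\mathrm{poly}(L)}$ facets.*

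**Proof.** The first statement follows from Theorem 2.2 and Lemma 2.1(c), since breakpoints are distinct small numbers.

For the second, suppose that $\bar x$ violates a basic inequality with a given $\sigma$. Redefine $g^\theta$ to maximize $g(\bar x)$ among the small integral functions $g$ with $g\le\sigma+\theta$ on $P$, breaking ties in a fixed order. The resulting averaged inequality is still violated. It depends only on $\sigma$ and on the signs of $g(\bar x)-g'(\bar x)$ for small integral $g,g'$. There are $2^{\mathrm{poly}(L)}$ choices of $\sigma$. There are also only $2^{\mathrm{poly}(L)}$ sign patterns, because $h$ affine functions on $\mathbb R^n$ have at most $(2h+1)^n$ of them. ∎

The next consequence allows us to ignore most inequalities near an integer point.

**Corollary 2.4** *There is a small $\rho>0$ with the following property. Let $o,o'\in P$ be 0-1 vectors, possibly equal. A basic averaged inequality that is not tight at $o$ holds at all points within distance $\rho$ of $(o+o')/2$.*

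**Proof.** At $x=o$ the integrand in (4) is a nonnegative integer, and it jumps only at small values of $\theta$. A positive slack at $o$ is therefore at least $2^{-\mathrm{poly}(L)}$. The slack at $o'$ is nonnegative, and the coefficients of the inequality are at most $2^{\mathrm{poly}(L)}$ in absolute value. ∎

## 3 Facets of exponential size

Let $N=2^k-1$ with $k\ge1$. We say that a sequence $r(0),\dots,r(N)$ has a *circuit of size $\kappa$* if a Boolean circuit with AND and NOT gates maps the binary digits of $j$ to those of integers $p,q$ with $0\le p\le q$, $q\ge1$ and $r(j)=p/q$. Here $\kappa$ counts inputs, gates and outputs. In this section "small" means of size $\mathrm{poly}(\kappa)$.

### 3.1 Encoding a sequence in a concave function

The following lemma adapts the classical simulation of circuits by linear programs [10].

**Lemma 3.1** *Let $r$ have a circuit of size $\kappa$. There are a polytope $D=\{u\ge0:Eu\le e\}$ of size $\mathrm{poly}(\kappa)$, a small affine function $f$ and a small positive integer $M$ with the following properties. The system has $O(\kappa)$ variables and constraints, including an upper bound on each variable. The concave function*

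$$\varphi(a)=\max\{f(u):u\in D,\ u_1=a\}$$

*has domain $[0,N]$ and takes values in $[1/M,1/2]$. Moreover $\varphi(0)>\varphi(1)>\dots>\varphi(N)$, and $M\varphi(j)-r(j)\in\mathbb Z$ for $j=0,\dots,N$.*

**Proof.** For an integer $a\in[0,N]$, the binary digits $a_{k-1},\dots,a_0$ are given in turn by

$$a_i=(\hat a_i-2^i+1)^+-(\hat a_i-2^i)^+,\qquad\text{where }\hat a_i=a-\sum_{l>i}2^la_l .$$

The AND of two bits $v,v'$ is $(v+v'-1)^+$, and NOT is affine. The whole computation is thus a sequence of $G=O(\kappa)$ steps $h_l=(\ell_l)^+$, where $\ell_l$ is a small affine function of $a,h_1,\dots,h_{l-1}$. All values $h_l$ are integers in $[0,N]$. The numerator $p$ and the digits $q_i$ of the denominator are small affine functions of $(a,h)$.

Let $D$ be the set of vectors $u=(a,h,\omega,\varrho)$ with

$$0\le a\le N,\qquad 0\le h_l\le N,\qquad h_l\ge\ell_l,$$

$$0\le\varrho\le1,\qquad0\le\omega_i\le1,\qquad\omega_i\ge\varrho+q_i-1,\qquad\sum_i2^i\omega_i\le p .$$

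Consider the slice $a=j$. The correct values of $h$ are feasible, with $\omega=0$ and $\varrho=0$, and they are lexicographically smallest. For these values the constraints imply $q\varrho\le p$, and $\varrho=r(j)$ is attained with $\omega_i=\varrho q_i$.

The vertices of all slices $a=j$ have denominators at most some small integer $d$. Two different values of a coordinate at such vertices differ by at least $d^{-2}$. Put $W=2Nd^2+1$ and

$$f_0=\varrho-\sum_{l=1}^GW^{G+1-l}h_l .$$

A vertex whose first incorrect entry is $h_l$ loses at least $W^{G+1-l}/d^2$ in that entry, and gains at most $2NW^{G-l}$ from the later entries and $\varrho$. So $f_0$ is maximized on the slice at the correct $h$, and its maximum is $r(j)$ plus an integer.

Choose a small integer $F$ with $|f_0|\le F$ on $D$, and set

$$M=2(2F+1)(N+1),\qquad f=\frac{f_0+F+1+(2F+1)(N-a)}{M}.$$

The numerator lies between $1$ and $M/2$, and $\varphi(j)-\varphi(j+1)\ge1/M$. ∎

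### 3.2 A facet that sums the sequence

Write $f(u)=f(0)+f'u$, and consider the following system in the variables $(s,y,z,w)$:

$$s\ge0,\qquad w\ge0,\qquad wE\ge(z,0,\dots,0)+f',\qquad s\ge y-1+f(0)+we . \tag{9}$$

By LP duality, used here as in Martin [13], its projection on $(s,y,z)$ is

$$Q=\{(s,y,z):\ s\ge0,\ \ s\ge y+az-1+\varphi(a)\ \text{ for all }a\in[0,N]\}.$$

There is a small $w^0$ such that $(0,0,0,w^0)$ satisfies all constraints of (9) strictly, except $s\ge0$. Indeed, an optimal dual solution for $z=0$ leaves slack at least $1/2$ in the last constraint. Add to it a sufficiently small positive multiple of a vector $w^+>0$ with $w^+E>0$. Such a vector exists because of the upper bounds in $D$. We translate $w$ so that $w^0=0$.

Let $-z_j$ be a one-sided slope of $\varphi$ at $j$. It is small, since the vertices of the graph of $\varphi$ are images of vertices of $D$. As $\varphi$ is concave and $\varphi\le1/2$, the set $Q$ contains the points

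$$(0,-1,0),\quad(0,\tfrac12,0),\quad(0,0,-1),\quad(0,-N,1), \tag{10}$$

$$(1,0,0),\qquad(\varphi(j),\,1-jz_j,\,z_j)\quad(j=0,\dots,N). \tag{11}$$

Each of them has a small preimage. Let $P$ be the translated system (9), intersected with a box of size $\mathrm{poly}(\kappa)$ whose interior contains these preimages and the origin. Then $P$ is a full-dimensional polytope with $O(\kappa)$ variables and constraints and size $\mathrm{poly}(\kappa)$.

Choose a small integer $K\ge M+1$ such that $P$ contains every point $x=(s,y,z,w)$ with $s\ge0$ and $\|x\|\le1/K$. We consider two integrality requirements:

1. In the *mixed case*, only $y$ and $z$ are integer.
2. In the *pure case*, $(Ks,y,z,Kw)$ is an integer vector. After rescaling, this is a pure integer set.

Finally, put

$$S=\sum_{j=1}^N\varphi(j),\qquad\text{so that}\qquad MS\equiv\sum_{j=1}^Nr(j)\pmod 1. \tag{12}$$

**Theorem 3.2** *In both cases the inequality*

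$$s\ \ge\ \varphi(0)\,y+S\,z \tag{13}$$

*is an averaged inequality for $P$ with $N+1$ breakpoints. There is a small $\rho\in(0,1/K]$ such that the mixing closure contains every point with $\|x\|\le\rho$ and $y,z\ge0$ that satisfies (13). In particular, the closure is full-dimensional and (13) defines a facet of it.*

**Proof.** Put $\varphi(N+1)=0$. Take $\sigma=s$, with $g^\theta=0$ on $[0,1-\varphi(0))$ and $g^\theta=y+jz$ on $[1-\varphi(j),1-\varphi(j+1))$ for $j=0,\dots,N$. Then (3) is (13).

Every averaged inequality of the mixed case is also one of the pure case. So it is enough to prove the second statement in the pure case. By Theorem 2.2 and Corollary 2.4 with $o=o'=0$, we only need to show that an averaged inequality that is tight at the origin is implied by (13) and $y,z\ge0$.

Using the two operations of Section 2.1, first arrange that $\sigma(0)=0$. Tightness then gives $g^\theta(0)=0$ for $\theta\in[0,1)$. Next arrange that $g^0=0$. Now $\sigma$ is nonnegative on $P$ and vanishes at the origin, so $\sigma=\gamma s$ for some $\gamma\ge0$.

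For $\theta\in[0,1)$ we have $g^\theta\le\theta<1$ at all points of $P$ with $s=0$. Applying this to the points whose only nonzero coordinate is $w_i=\pm1/K$ shows that $g^\theta$ does not involve $w$. Hence

$$\sigma-g^\theta=\gamma^\theta s-\alpha^\theta y-a^\theta z\ \ge\ -\theta\quad\text{on }P, \tag{14}$$

where $\alpha^\theta,a^\theta\in\mathbb Z$ and $\gamma^\theta\in\gamma+K\mathbb Z$. The four points (10) give, in turn,

$$\alpha^\theta\ge0,\qquad\alpha^\theta\le1,\qquad a^\theta\ge0,\qquad a^\theta\le N\alpha^\theta .$$

So $(\alpha^\theta,a^\theta)$ is either $(0,0)$ or $(1,j)$ with $0\le j\le N$.

Let $\Theta_j$ be the set of $\theta\in[0,1)$ with $\alpha^\theta=1$ and $a^\theta\ge j$, and let $\bar\gamma=\int_0^1\gamma^\theta d\theta$. Writing $|\cdot|$ for measure, the averaged inequality is

$$\bar\gamma\,s\ \ge\ |\Theta_0|\,y+\sum_{j=1}^N|\Theta_j|\,z . \tag{15}$$

It remains to prove that $|\Theta_j|\le\bar\gamma\varphi(j)$ for every $j$.

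Evaluate (14) at the points (11). The first gives $\gamma^\theta\ge-\theta$ for all $\theta$. For $\theta\in\Theta_j$, the point with index $a^\theta$ gives $\gamma^\theta\varphi(a^\theta)\ge1-\theta>0$. Since $0<\varphi(a^\theta)\le\varphi(j)$, it follows that

$$\gamma^\theta>0\quad\text{and}\quad1-\theta\le\gamma^\theta\varphi(j)\qquad(\theta\in\Theta_j). \tag{16}$$

Let $\gamma^*$ be the least value of $\gamma^\theta$ on $[0,1)$, and let $U=\{\theta\in[0,1):\gamma^\theta>\gamma^*\}$. Then $\bar\gamma\ge\gamma^*+K|U|$.

Case 1: $\gamma^*\ge0$. By (16), $|\Theta_j\setminus U|\le\gamma^*\varphi(j)$. As $K\varphi(j)\ge1$,

$$|\Theta_j|\le\gamma^*\varphi(j)+|U|\le\bar\gamma\varphi(j).$$

Case 2: $\gamma^*<0$. By (16), $\Theta_j\subseteq U$. From $\gamma^\theta\ge-\theta$ we get $\gamma^*>-1$ and $[0,-\gamma^*)\subseteq U$. Hence $\bar\gamma\ge(K-1)|U|\ge M|U|$, and again $|\Theta_j|\le|U|\le\bar\gamma\varphi(j)$. ∎

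**Corollary 3.3** *There are polytopes with $O(k)$ variables and constraints and size $\mathrm{poly}(k)$ whose mixing closure is full-dimensional and has a facet all of whose defining inequalities have size $\Omega(2^k)$. One can require that exactly two variables are integer, or that all are.*

**Proof.** The sequence $r(j)=1/(2j+1)$ has a circuit of size $O(k)$. A prime strictly between $2^k$ and $2^{k+1}$ divides exactly one of $3,5,\dots,2N+1$. By (12), it therefore divides the denominator of $S$. The product of these primes is $2^{\Omega(2^k)}$ by the prime number theorem. Every inequality defining the facet (13) has two coefficients whose ratio is $S$, up to sign and, in the pure case, the small factor $K$. ∎

The facet (13) is implied by mixing inequalities with at most $t=2^k$ terms. So, up to polynomial factors in $L$ and a constant in the exponent of $2^m$, neither term of the minimum in Theorem 2.2 can be improved.

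The same example limits [4, Theorem 4.4]. Suppose that the mixing inequalities with all $\beta_i\in\frac1q\mathbb Z$ describe the closure. By the proof of [4, Theorem 4.6], finitely many of them suffice, so one of them defines the facet (13). When it is written as (15), its coefficients on $y$ and $z$ are integer combinations of $1$ and the $\beta_i$, and the coefficient on $y$ lies in $(0,1]$. The denominator of $S/\varphi(0)$ is then at most $q$. As $\varphi(0)$ is small, $q\ge2^{\Omega(2^k)}$.

## 4 Points that no short inequality separates

A long facet does not by itself prevent efficient separation, as a small point that violates it might also violate a short valid inequality. To rule this out, we need $S$ to be extremely close to a small number.

### 4.1 A sum that is almost an integer

We use partial fractions and the classical expression of a binomial coefficient as a power sum modulo a prime.

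**Lemma 4.1** *For each $k\ge6$ there is a sequence $r(j)$, $0\le j<2^{8k}$, with $r(0)=0$ and a circuit of size $\mathrm{poly}(k)$, such that $\sum_jr(j)\equiv T\pmod1$ for a number $T$ with $0<T\le2^{-2^{k-1}}$.*

**Proof.** Let $\nu=2^k-1$, and let $c_i=4^{k-1}-\nu+i$ for $i=0,\dots,\nu$. Then $(\nu+1)^2/5\le c_i\le(\nu+1)^2/4$. Define

$$T=\frac{(\nu!)^2}{c_0c_1\cdots c_\nu}=\sum_{i=0}^\nu(-1)^i\binom\nu i\frac{\nu!}{c_i}. \tag{17}$$

Since $\nu!\le(\nu+1)^{\nu+1}\mathrm e^{-\nu}$, we have

$$0<T\le\mathrm e^2(5/\mathrm e^2)^{2^k}\le2^{-2^{k-1}}\qquad(k\ge6).$$

We claim that if $p\le\nu+1$ is prime and $p^d$ divides $c_i$, then $dp\le\nu$, so that $p^d$ divides $\nu!$.

- If $d=1$, this holds because $\nu+1$ is not prime.
- If $p=2$, then $2d\le4k-4\le\nu$.
- If $p$ is odd and $d\ge2$, then $d^2\le4\cdot3^{d-2}$ gives $(dp)^2\le4p^d\le(\nu+1)^2$. Also $dp\ne2^k=\nu+1$.

As $c_i<(\nu+1)^2$, it has at most one prime factor $p>\nu+1$, counted with multiplicity. If it has none, the $i$th summand of (17) is an integer. Otherwise $c_i/p$ divides $\nu!$, and the summand is $U_i/p$ for an integer $U_i$. By Fermat's little theorem,

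$$U_i\equiv(-1)^i(c_i/p)^{p-2}\,\nu!\binom\nu i\pmod p .$$

The sum $\sum_{v=1}^{p-1}v^d$ is congruent to $-1$ modulo $p$ if $p-1$ divides $d$, and to $0$ otherwise. Since $\nu<p-1$, expanding $(1+v)^\nu$ gives

$$\binom\nu l\equiv-\sum_{v=1}^{p-1}(1+v)^\nu v^{p-1-l}\pmod p\qquad(0\le l\le\nu).$$

Combining this with the identity $\nu!=\sum_{l=0}^\nu(-1)^{\nu-l}\binom\nu l\,l^\nu$, we obtain

$$U_i\equiv\sum_{l=0}^\nu\ \sum_{u,v=1}^{p-1}(-1)^{i+\nu-l}(c_i/p)^{p-2}\,l^\nu\,(1+u)^\nu u^{p-1-i}\,(1+v)^\nu v^{p-1-l}\pmod p. \tag{18}$$

Read an index $j$ with $8k$ bits as a tuple $(i,l,p,u,v)$, with $k$ bits for each of $i,l$ and $2k$ bits for each of $p,u,v$. Suppose that $p>\nu+1$ is a prime factor of $c_i$ and $1\le u,v<p$. Then let $r(j)$ be the least nonnegative residue modulo $p$ of the corresponding summand of (18), divided by $p$. For all other $j$ let $r(j)=0$. By (17) and (18), $\sum_jr(j)\equiv T\pmod 1$.

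Using primality testing [1] and repeated squaring, $r(j)$ can be computed in time $\mathrm{poly}(k)$. It therefore has a circuit of size $\mathrm{poly}(k)$. ∎

### 4.2 Passing to 0-1 variables

Replacing integer variables by binary ones can strengthen a closure, as Dash, Günlük and Hildebrand [5] show for split cuts. We use a redundant encoding for which this does not happen near the origin.

**Lemma 4.2** *Let $P$ be a polytope of size $L$ that contains the origin, with all variables integer. There are a polytope $P'$ of size $\mathrm{poly}(L)$ in a unit cube, with all variables integer, a small affine map $\iota:P\to P'$ that does not increase distances, and a small $\rho'>0$ with the following property. A point $x\in P$ with $\|x\|\le\rho'$ is in the mixing closure of $P$ if and only if $\iota(x)$ is in the mixing closure of $P'$.*

**Proof.** For each variable $x_i$ and each $l=0,\dots,\ell$, introduce a *block* of six variables $\xi_{il1},\dots,\xi_{il6}\in[0,1]$. Put

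$$Y_{il}=\sum_{h=1}^6\xi_{ilh}-3,\qquad X_i=\sum_{l=0}^\ell2^lY_{il},\qquad\iota(x)_{ilh}=\frac12+\frac{x_i}{6(2^{\ell+1}-1)} .$$

Let $P'$ consist of the points $\xi$ of the cube with $X(\xi)\in P$. Choose $\ell=\mathrm{poly}(L)$ so that all coordinates of the points of $\iota(P)$ lie in $[3/8,5/8]$. We have $X(\iota(x))=x$.

Composing an averaged inequality for $P$ with $X$ gives one for $P'$. So if $\iota(x)$ is in the closure of $P'$, then $x$ is in the closure of $P$.

Conversely, let $x$ be in the closure of $P$. Let $\mathcal F\subseteq P'$ be the set of 0-1 vectors $\xi$ with $X(\xi)=0$. If $\xi\in\mathcal F$, then $\mathbf 1-\xi\in\mathcal F$, and the midpoint of these two vectors is $\iota(0)$. Take $\rho'$ from Corollary 2.4 for $P'$. It then suffices to check at $\iota(x)$ the averaged inequalities that are tight on all of $\mathcal F$.

Normalize such an inequality so that $g^0=0$. On $\mathcal F$ we have $g^\theta=\lfloor\sigma+\theta\rfloor$. So for $\theta\in[0,1)$ the functions $g^\theta$ take only the values $0$ and $1$ on $\mathcal F$, and they are nondecreasing in $\theta$ there.

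Fix one of these functions $g$. The set $\mathcal F$ contains all vectors with three ones in each block. On these vectors, $\max g-\min g$ is a sum over the blocks, where each block contributes the sum of its three largest coefficients minus the sum of its three smallest. This total is at most $1$. Hence the coefficients are constant within each block, apart from at most one coefficient overall, which differs from the rest of its block by $1$. Thus

$$g=\sum_{i,l}c_{il}Y_{il}+\chi,\qquad c_{il}\in\mathbb Z,\quad\chi\in\{0,\ 1,\ \xi_e,\ 1-\xi_e\}$$

for some coordinate $e$.

For $l<\ell$ there are two points of $\mathcal F$ with the same value of $\xi_e$, with $(Y_{il},Y_{i,l+1})=\pm(2,-1)$, and with all other $Y$ equal to zero. The values of $g$ at these points differ by $2(2c_{il}-c_{i,l+1})$, which must therefore be zero. Hence $g=\sum_ic_{i0}X_i+\chi$.

Two nonconstant functions $\chi$ that use different coordinates are incomparable on $\mathcal F$. By monotonicity in $\theta$, one coordinate $e$ serves for all $\theta$.

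Fix two other coordinates in the block of $e$. For $d\in\{0,1\}$, define an affine map $\iota_d$ from $\iota$ by setting coordinate $e$ to $d$ and changing those two coordinates equally, so as to preserve the sum of the block. They change by at most $5/16$, so $\iota_d(P)\subseteq P'$.

Every $g^\theta\circ\iota_d$ is an integral function. Composing our inequality with $\iota_d$ therefore gives an averaged inequality for $P$, which $x$ satisfies. Since $\iota(x)$ is a convex combination of $\iota_0(x)$ and $\iota_1(x)$, the inequality holds at $\iota(x)$. ∎

### 4.3 The lower bound

**Theorem 4.3** *For every $k$ there are a polytope $P$ and a point $\bar x\in P$, both of size $\mathrm{poly}(k)$, such that*

$$0\ <\ \mathrm{dist}\big(\bar x,\ clo(P_I)\big)\ \le\ 2^{-2^k}.$$

*One can require that $P$ has exactly two integer variables, or that $P$ lies in a unit cube and all its variables are integer.*

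**Proof.** We may assume that $k\ge5$. Apply Lemma 4.1 with $k+1$, so that $0<T\le2^{-2^k}$, and construct $P$ from the resulting sequence as in Section 3.2.

Put $S_0=S-T/M$. By (12), $MS_0$ is an integer. Since $N/M\le S\le N$, the number $S_0$ is positive and small. Choose a small $\delta>0$ with $N\delta\le\rho$, where $\rho$ is as in Theorem 3.2. In the coordinates $(s,y,z,w)$, let

$$\bar x=(S_0\delta,\,0,\,\delta,\,0),\qquad x^*=(S\delta,\,0,\,\delta,\,0).$$

The point $\bar x$ is small, belongs to $P$ and violates (13). By Theorem 3.2, $x^*$ is in the mixing closure in both the mixed and the pure case. As $\|\bar x-x^*\|=T\delta/M\le T$, the mixed case gives the example with two integer variables.

In the pure case, rescale to the integer variables $(Ks,y,z,Kw)$ and apply Lemma 4.2. Choose $\delta$ so that also $KN\delta\le\rho'$. The image of $\bar x$ is then a small point of $P'$ outside its mixing closure, and the image of $x^*$ is inside. Their distance is at most $KT\delta/M\le T$. ∎

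**Corollary 4.4** *For both families in Theorem 4.3:*

*(a) Every rational inequality that is valid for $clo(P_I)$ and violated by $\bar x$ has size $\Omega(2^k)$.*

*(b) Every mixing inequality violated by $\bar x$ has at least $2^k/\mathrm{poly}(k)$ terms.*

*(c) No mixing inequality is violated by $\bar x$ by more than $2^{-2^k}$.*

**Proof.** (a) An inequality of size $\psi$ can be scaled to have integer coefficients of absolute value at most $2^{O(\psi)}$. If the small point $\bar x$ violates the scaled inequality, it does so by at least $2^{-\mathrm{poly}(k)}$. Since $x^*$ satisfies it,

$$2^{-\mathrm{poly}(k)}\le n\,2^{O(\psi)}\,2^{-2^k},$$

and so $\psi=\Omega(2^k)$.

(b) This follows from (a) and Theorem 2.2.

(c) The point $x^0=(0,0,\delta,0)$ lies in $P$, and $\bar x=(1-S_0/S)\,x^0+(S_0/S)\,x^*$. The same relation holds for the images of these points in $P'$. A mixing inequality holds at $x^*$, and by [4, Corollary 3.2] its violation at any point of the polytope is less than $1/2$. Its violation at $\bar x$ is therefore less than $T/(2MS)\le T$. ∎

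By (a), no polynomial-time algorithm can always return, in binary, an inequality that separates a given point from the mixing closure. By (b), the exponential bound on the number of terms in Corollary 2.3 cannot be replaced by a polynomial one, and neither can the bound for pure integer sets in [4, Lemma 4.2]. Part (c) shows that these lower bounds concern exact separation: the points $\bar x$ satisfy every mixing inequality up to a doubly exponentially small error.

## References

[1] M. Agrawal, N. Kayal and N. Saxena, PRIMES is in P, *Annals of Mathematics* **160** 781–793 (2004).

[2] A. Bhardwaj and V. Narayanan, Split cuts in fixed integer dimensions, arXiv:2611.02169 (2026).

[3] A. Caprara and A. N. Letchford, On the separation of split cuts and related inequalities, *Mathematical Programming* **94** 279–294 (2003).

[4] S. Dash and O. Günlük, On mixing inequalities: rank, closure and cutting plane proofs, IBM Research Report RC24633 (2008). Also in *SIAM Journal on Optimization* **20** (2009). We use the numbering of the report.

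[5] S. Dash, O. Günlük and R. Hildebrand, Binary extended formulations of polyhedral mixed-integer sets, *Mathematical Programming* **170** 207–236 (2018).

[6] S. Dash, O. Günlük and A. Lodi, MIR closures of polyhedral sets, *Mathematical Programming* **121** 33–60 (2010).

[7] S. Dash, O. Günlük and D. A. Morán R., On the polyhedrality of cross and quadrilateral closures, *Mathematical Programming* **160** (2016).

[8] S. Dash, O. Günlük and D. A. Morán R., Lattice closures of polyhedra, IBM Research Report RC25634 (2016).

[9] S. S. Dey, A note on the split rank of intersection cuts, *Mathematical Programming* **130** 107–124 (2011).

[10] D. Dobkin, R. J. Lipton and S. Reiss, Linear programming is log-space hard for P, *Information Processing Letters* **8** 96–97 (1979).

[11] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, *Combinatorica* **19** 297–300 (1999).

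[12] O. Günlük and Y. Pochet, Mixing mixed-integer inequalities, *Mathematical Programming* **90** 429–457 (2001).

[13] R. K. Martin, Using separation algorithms to generate mixed integer model reformulations, *Operations Research Letters* **10** 119–128 (1991).

[14] A. J. Miller and L. A. Wolsey, Tight formulations for some simple mixed integer programs and convex objective integer programs, *Mathematical Programming* **98** 73–88 (2003).

[15] R. O'Donnell, SOS is not obviously automatizable, even approximately, *Proceedings of ITCS* (2017).

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).
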